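# On Improving Glivenko-Cantelli Convergence

Claude

*Autonomous unpublished manuscript*

**0.** Let $X_1,X_2,\dots$ be independent observations with a continuous distribution function $F$. Let $T=(T_k)$ be a sequence of estimators of $F$, each $T_k$ being a right-continuous function depending measurably on the first $k$ observations. The speed of almost sure convergence of $T$ is described by the normalized maximum error after the $n$-th observation, or by the last time the error exceeds $\varepsilon$:

$$M_n(T)=\sqrt n\,\sup_{k\ge n}\|T_k-F\|,\qquad N_\varepsilon(T)=\sup\{k:\|T_k-F\|>\varepsilon\}$$

($\|\ \|$ is the uniform norm). The two descriptions are equivalent, since $N_\varepsilon\ge n$ means $M_n>\varepsilon\sqrt n$. For the empirical distribution functions $F_k$, Müller [14] proved that $M_n$ converges in law to

$$S=\max_{0\le u,s\le1}|B(u,s)|,$$

where $B$ is the centered Gaussian process with covariance $(u\wedge u')(s\wedge s'-ss')$, now called the Kiefer-Müller process.

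Can another sequence of estimators converge faster? For the error at a single sample size it cannot, by the asymptotic minimax theorem of Dvoretzky, Kiefer and Wolfowitz [7] and the convolution theorem of Beran [3]. Improvements such as that of Read [16] are of lower order. Hjort and Fenstad [11, Section 4] put the question for the expected size of $N_\varepsilon$. Appealing to Beran's theorem, they answered that nothing is better than $F_k$ once superefficiency is excluded. (Their limit theory is extended in [10].)

We show that the answer is the opposite. Theorem 1 gives one sequence $T$, whose error has the same law for all continuous $F$, such that

$$\lim_{n\to\infty}P[M_n(T)>\alpha]<P[S>\alpha]\qquad\text{for every }\alpha>0 .$$

Thus all quantiles and all moments of the limit law of $\varepsilon^2N_\varepsilon$ can be lowered at once. The convolution theorem is no obstacle. It makes $T_k-F_k$ asymptotically independent of the present error $F_k-F$, but not of the earlier errors.

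Theorem 2 determines the largest possible gain at a high level $\alpha$. As $\alpha\to\infty$, the limiting probability of exceeding $\alpha$ is asymptotic to

$$\begin{array}{ll}2e^{-2\alpha^2}&\text{for }\sqrt n\,\|F_n-F\|\text{ (Kolmogorov's law)},\\ 4e^{-2\alpha^2}&\text{for }M_n\text{ of the empirical distribution functions},\\ 2c_*e^{-2\alpha^2}&\text{for }M_n\text{ of the best sequence of estimators}.\end{array}$$

In the last line the limit in $n$ is an upper limit, and the sequence may depend on $\alpha$ but not on $n$. The lower bound needs no regularity of the estimators and holds for almost every $F$ under a fixed prior. The constant $c_*$ is the value of a convex control problem for one Brownian motion. We have no closed form for it, but prove $1.298<c_*<1.330$. So about one third of Müller's tail probability can be removed, and no more.

Theorem 3 shows that the gain does not extend to upper functions. For almost every $F$ under the same prior, no sequence of estimators improves on Chung's integral test [6]. Lower bounds of iterated logarithm order, for related time-uniform criteria, appear in [12] for parametric estimators and, with leading constants, in [5] for confidence bands.

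Several ideas come from elsewhere. Sampling Brownian motion with mesh $\delta$ lowers its maximum by an amount of order $\sqrt\delta$ (see [1]). We set a gain of this kind against the cost, of order $\delta$, of using slightly outdated observations. The local analysis at a high level follows the method of Pickands [15]. The prior is of tail-free type [8], and the representation of $F$ by predictive innovations is in the spirit of [9].

**1.** We write $\beta$ for a Brownian bridge and $Z$ for a Brownian motion. The letters $c,C$ denote positive constants which may change from line to line. We use the following facts.

(A) For each $U$ the processes $\sqrt n\,(F_{\lceil n/u\rceil}-F)(x)$, $0<u\le U$, converge in law to $B(u,F(x))$ in the uniform topology [14].

(B) Gaussian measures are log-concave [4]. For a centered Gaussian measure, an intersection of closed symmetric convex sets has probability at least the product of their probabilities (the correlation inequality [17]).

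(C) Put $\psi(\alpha)=\alpha^{-2}\log^3(e+1/\alpha)$. For the Brownian sheet $W$ on the unit square, $-\log P[\max|W|\le\alpha]$ is at most $C\psi(\alpha)$ for all $\alpha$, and at least $c\psi(\alpha)$ for $\alpha\le1$ [2, 18]. For $Z$ and $\beta$ on $[0,1]$ the corresponding quantity is at most $C\alpha^{-2}$. We may take $B(u,s)=W(u,s)-sW(u,1)$, and then $B$ is independent of $W(\cdot,1)$. Hence $\varphi(\alpha)=-\log P[S\le\alpha]$ satisfies

$$\varphi(\alpha)\le C\psi(\alpha)\quad(\alpha>0),\qquad \varphi(\alpha)\ge c_0\psi(\alpha)\quad(\alpha\le1).$$

(D) $P[\max\beta>x]=e^{-2x^2}$, and for $0\le d<\frac12$

$$P\Big[\max_{|s-1/2|\ge d}|\beta(s)|>x\Big]\le4\exp\{-2x^2/(1-4d^2)\}.\tag{1}$$

To see (1), write $\beta(s)=(1-s)Z_t$ with $t=s/(1-s)$, and bound $P[Z_t>x(1+t)\text{ for some }t\le t_0]$, $t_0\le1$, by the exponential martingale with parameter $x(1+t_0)/t_0$. By Lévy's inequality, passing from $B(u_0,\cdot)$ to the maximum over $u\le u_0$ at most doubles such probabilities. In particular $e^{-2\alpha^2}\le P[S>\alpha]\le4e^{-2\alpha^2}$.

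For $0<\gamma\le\frac1{20}$ and $0<\kappa\le\frac12$ let

$$\delta(s)=\kappa\min\{(s-\tfrac12)^2,\gamma^2\},\qquad T_k(x)=\int_0^1F_{\lceil k/(1+y\,\delta(F_k(x)))\rceil}(x)\,dy .$$

So $T_k(x)$ is an average of recent values of the empirical distribution function, over a window which closes at the median. The law of $(\|T_k-F\|)_{k\ge1}$ is the same for all continuous $F$. Replacing $T_k$ by its running maximum in $x$ would make it a distribution function without increasing its error. Put

$$\bar B(u,s)=\int_0^1B\big(u(1+y\delta(s)),s\big)\,dy,\qquad \bar S=\max_{0\le u,s\le1}|\bar B(u,s)|.$$

**Theorem 1.** *For every continuous $F$, $M_n(T)$ converges in law to $\bar S$. If $\gamma$ is small enough, and $\kappa$ is small enough given $\gamma$, then*

$$P[\bar S>\alpha]<P[S>\alpha]\qquad\text{for all }\alpha>0.$$

By the inequality of [7] and Doob's inequality for the reverse submartingale $\|F_k-F\|$, all moments of $\sqrt n\sup_{k\ge n/2}\|F_k-F\|$ are bounded in $n$. This variable dominates $M_n(T)$, so we obtain the

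**Corollary.** *For such $\gamma,\kappa$, every continuous $F$ and every $p>0$,*

$$\lim_{\varepsilon\to0}\varepsilon^{2p}EN_\varepsilon(T)^p=E\bar S^{2p}<ES^{2p}=\lim_{\varepsilon\to0}\varepsilon^{2p}EN_\varepsilon\big((F_k)\big)^p .$$

*Proof* (Theorem 1). For $k\ge n$ the index in the definition of $T_k(x)$ is $\lceil n/u\rceil$ with $u=(n/k)(1+y\delta(F_k(x)))\le2$. The convergence therefore follows from (A), the Glivenko-Cantelli theorem and the uniform continuity of $B$.

Given $\alpha$, put

$$d=\frac{\gamma}{1\vee\alpha},\qquad w=\frac{\gamma\kappa d^2}4,\qquad \eta=\kappa^{3/4}\min(\alpha,1/\alpha).$$

Let $D=\{(u,s):0\le u\le1+\delta(s)\}$ and $S'=\max_D|B|$. Let $\Gamma$ be the part of $D$ where $u\le2\gamma$, or $\min(s,1-s)\le\gamma$, or $|s-\frac12|\le d$. The function

$$H(x)=P\big[S'\le x,\ \max_\Gamma|B|\le\alpha\big]$$

is log-concave by (B), and $H(\alpha)=P[S'\le\alpha]$.

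For a grid interval $I=[iw,(i+1)w]$, let $E_I$ be the event that

$$\frac1w\int_I\big|\alpha+\eta\mp B(v,s)\big|\,dv<2\eta$$

for one of the signs and some $s\in[\gamma,1-\gamma]$ with $I\times\{s\}\subset D$. We claim that

$$P[\bar S\le\alpha]\ge H(\alpha+\eta)-\sum_IP(E_I).\tag{2}$$

Suppose that the event defining $H(\alpha+\eta)$ occurs and that, say, $\bar B(u,s)>\alpha$. The window $[u,u(1+\delta(s))]\times\{s\}$ cannot lie in $\Gamma$. So $u>\gamma$, $s\in[\gamma,1-\gamma]$, and the window has length at least $4w$. The function $\alpha+\eta-B(\cdot,s)$ is nonnegative on the window and has mean less than $\eta$. The grid intervals inside the window cover at least half of it, so some $E_I$ occurs. This proves (2).

**Lemma 1.** *With constants depending on $\gamma$ only,*

$$P\Big[\inf_{\gamma\le s\le1-\gamma}\ \inf_{b\in\mathbb R}\int_0^1|B(v,s)-b|\,dv<\theta\Big]\le Ce^{-c/\theta^2}.$$

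*Proof.* We may assume $\theta$ small. Fix $s$ and divide $[0,1]$ into $m$ equal parts. The infimum over $b$ is at least $\sqrt{s(1-s)}\,m^{-3/2}$ times a sum of $m$ independent copies of the positive variable $\inf_b\int_0^1|Z_v-b|\,dv$. It is therefore at least $c_1m^{-1/2}$ outside an event of probability $e^{-cm}$. Take $m=\lfloor(c_1/2\theta)^2\rfloor$ and let $s$ run through a net of mesh $\theta^6$. The probability that $B(v,\cdot)$ oscillates by more than $\theta$ on a mesh interval, for some $v\le1$, is at most $C\theta^{-6}e^{-c/\theta^4}$. A union bound gives the lemma. ∎

By scaling, $E_I$ is contained in an event $\Phi_I$ which depends only on the increments of $B$ over $I$ and satisfies

$$P(\Phi_I)\le C\exp\{-cw/\eta^2\}\le C\exp\{-c\kappa^{-1/2}(1\vee\alpha^{-2})\}.\tag{3}$$

Next we fix $\gamma$, $\alpha_0\ge5$ and $\alpha_1\le1$, independently of $\kappa$, such that

$$P\big[\max_\Gamma|B|>\alpha\big]\le\tfrac14e^{-2\alpha^2}\qquad(\alpha\ge\alpha_0),\tag{4}$$

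$$-\log P\big[\max_\Gamma|B|\le\alpha\big]\le\tfrac14c_0\psi(\alpha)\qquad(\alpha\le\alpha_1).\tag{5}$$

In (4), the parts $u\le2\gamma$ and $\min(s,1-s)\le\gamma$ contribute $o(e^{-2\alpha^2})$ by (D). On the central strip $u\le1+\alpha^{-2}$. Cover its $s$-range by at most $2\gamma\alpha+1$ intervals $J$ of length $\alpha^{-2}$. If $J$ corresponds to $[t_0,t_1]$ under the time change in (D), and $x^2=\alpha^2-1$, then

$$P[\max_J\beta>x]\le2P[Z_{t_1}>x(1+t_0)]\le C\alpha^{-1}e^{-2\alpha^2}.$$

So the strip contributes at most $C(\gamma+1/\alpha)e^{-2\alpha^2}$ with $C$ absolute. This gives (4) for small $\gamma$ and large $\alpha_0$.

For (5), it suffices that the following be bounded by $\alpha/3$ in absolute value: $W$ on $[0,2\gamma]\times[0,1]$; $W(u,s)-W(u,s_0)$ for $u\le2$, $|s-s_0|\le\gamma$, $s_0\in\{0,\frac12,1\}$; and $W(u,\frac12)$, $W(u,1)$ for $u\le2$. These are five Brownian sheets on rectangles of area $2\gamma$ and two Brownian motions. By (B) and (C) the left side of (5) is at most $C\gamma\psi(\alpha)+C\alpha^{-2}$ with $C$ absolute. This gives (5) for small $\gamma$ and $\alpha_1$.

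From now on constants may depend on $\gamma,\alpha_0,\alpha_1$, but not on $\kappa$ or $\alpha$. We distinguish three ranges of $\alpha$.

**I.** $\alpha\ge\alpha_0$. We first show that

$$P[S\le\alpha<S']\le C\kappa e^{-2\alpha^2}.\tag{6}$$

For integers $0\le j<\alpha/2$ let $Q_j$ be the distribution function of $\max\{|B(u,s)|:u\le1,\ |s-\frac12|\ge j/\alpha\}$, and let $y_j=(j+1)^2/2\alpha$. If $|s-\frac12|\le(j+1)/\alpha$, then $\delta(s)\le2\kappa y_j/\alpha$. Scaling in $u$ therefore bounds the left side of (6) by $\sum_j\big(Q_j(\alpha)-Q_j(\alpha-\kappa y_j)\big)$. Since $(j+1)^2\le\alpha^2/2$, (D) gives

$$1-Q_j(\alpha-y_j)\le8\exp\{-2(\alpha^2-(j+1)^2)(1+4j^2/\alpha^2)\}\le8\exp\{-2(\alpha^2+j^2-2j-1)\},$$

which is less than $\frac12$. By log-concavity,

$$Q_j(\alpha)-Q_j(\alpha-\kappa y_j)\le\log\frac{Q_j(\alpha)}{Q_j(\alpha-\kappa y_j)}\le\kappa\log\frac{Q_j(\alpha)}{Q_j(\alpha-y_j)}\le2\kappa\big(1-Q_j(\alpha-y_j)\big).$$

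Summation proves (6).

For small $\kappa$, (6) and (D) give $P[S'>\alpha+1/\alpha]\le\frac14e^{-2\alpha^2}$ and $H(\alpha)\ge\frac12$. With (4) we get $H(\alpha+1/\alpha)-H(\alpha)\ge\frac12e^{-2\alpha^2}$. The log-concavity of $H$ now yields

$$H(\alpha+\eta)-H(\alpha)\ge H(\alpha)\,\kappa^{3/4}\log\frac{H(\alpha+1/\alpha)}{H(\alpha)}\ge\tfrac14\kappa^{3/4}e^{-2\alpha^2}.\tag{7}$$

It remains to estimate $P(E_I)$. If $(u,s)\in D$ and $u>1$, then $(s-\frac12)^2\ge u-1$. So (1) gives, for every $u$,

$$P\Big[\max_{s:(u,s)\in D}|B(u,s)|>x\Big]\le4\exp\{-2x^2(1+|u-1|)\}.$$

Let $I=[u,u+w]$ and $\Xi=\max_{v\in I}\|B(v,\cdot)-B(u,\cdot)\|$. On $E_I$ the maximum just displayed exceeds $\alpha-\eta-\Xi$, and it is independent of $(\Phi_I,\Xi)$. Using $(\alpha-y)_+^2\ge\alpha^2-2\alpha y$ we obtain

$$P(E_I)\le4e^{-2\alpha^2(1+|u-1|)}\,E\big[e^{8\alpha(\eta+\Xi)};\Phi_I\big].$$

Here $\alpha\eta\le1$, and $\alpha\Xi$ is distributed as $\alpha\sqrt w\,S\le S$. By Schwarz's inequality and (3),

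$$\sum_IP(E_I)\le\frac C{\alpha^2w}\,e^{-c\kappa^{-1/2}}e^{-2\alpha^2}\le\frac C\kappa\, e^{-c\kappa^{-1/2}}e^{-2\alpha^2}.$$

For small $\kappa$ the gain (7) exceeds the sum of this bound and (6), for all $\alpha\ge\alpha_0$ at once. The assertion follows from (2).

**II.** $\alpha\le\alpha_0$ and $\log(e+1/\alpha)\le\kappa^{-1/7}$. By scaling and the convexity of $\varphi$,

$$-\log H(\alpha)\le\varphi\big((1-\tfrac\kappa2)\alpha\big)\le\varphi(\alpha)+\kappa\varphi(\alpha/2)\le\varphi(\alpha)+C\kappa\psi(\alpha).\tag{8}$$

By (C) there is a constant $K\ge2$ with $-\log P[S'\le K\alpha]\le\frac14c_0\psi(\alpha)$. We claim that

$$\log H(K\alpha)-\log H(\alpha)\ge c\psi(\alpha)\qquad(\alpha\le\alpha_0).\tag{9}$$

For $\alpha\le\alpha_1$, the correlation inequality and (5) give $-\log H(K\alpha)\le\frac12c_0\psi(\alpha)$, whereas $-\log H(\alpha)\ge c_0\psi(\alpha)$. For $\alpha_1\le\alpha\le\alpha_0$, take a smooth $g\ge0$ with maximum $\frac32$, supported in $(\frac12,1)\times(\frac18,\frac38)$. By the Cameron-Martin formula, the probability that $|B-\alpha g|<\alpha/2$ on $[0,2]\times[0,1]$ is bounded below. On this event $\alpha<S'<2\alpha$ and $\max_\Gamma|B|<\alpha$. So (9) holds in both cases.

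Since $\eta/\alpha\ge c\kappa^{3/4}$, log-concavity together with (8) and (9) gives, for small $\kappa$,

$$H(\alpha+\eta)\ge P[S\le\alpha]\exp\{(c\kappa^{3/4}-C\kappa)\psi(\alpha)\}\ge P[S\le\alpha]+c\kappa^{3/4}\exp\{-C\kappa^{-3/7}\alpha^{-2}\}.$$

On the other hand $\sum_IP(E_I)\le C\kappa^{-1}\exp\{-c\kappa^{-1/2}\alpha^{-2}\}$ by (3). For small $\kappa$ this is less than the last term above, throughout the range. Again (2) applies.

**III.** $\log(e+1/\alpha)>\kappa^{-1/7}$. For small $\kappa$ we then have $\alpha\le\alpha_1$. Let $\bar B_0$ be defined like $\bar B$, with the constant $\kappa\gamma^2$ in place of $\delta(s)$. Then $\bar S\le\alpha$ whenever $\max_\Gamma|B|\le\alpha$ and $\|\bar B_0(u,\cdot)\|\le\alpha$ for $\gamma\le u\le1$.

We have $\bar B_0(u,\cdot)=\int q(v/u)\,B(dv,\cdot)$, where $q=1$ on $[0,1]$ and $q$ falls linearly to $0$ at $1+\kappa\gamma^2$. For $u,u'\in[\gamma,1]$ the increment $\bar B_0(u',\cdot)-\bar B_0(u,\cdot)$ is thus distributed as $\sigma\beta$, with

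$$\sigma^2\le C\min\{|u'-u|,\ |u'-u|^2/\kappa\}.$$

Put $b_l=\min(1,2^{-l}/\kappa)^{1/3}$ and $b=\sum_{l\ge0}b_l\le C\log(1/\kappa)$. Require that $\|\bar B_0(\gamma,\cdot)\|\le\alpha/2$, and that each of the $2^l$ dyadic increments of level $l$ in $[\gamma,1]$ have norm at most $\alpha b_l/2b$. These conditions imply $\|\bar B_0(u,\cdot)\|\le\alpha$ on $[\gamma,1]$. By (B) and (C), the negative logarithm of their probability is at most

$$C\alpha^{-2}+C\sum_lb_l^3\,(b/\alpha b_l)^2\le Cb^3\alpha^{-2}.$$

With (5) and the correlation inequality we get, for small $\kappa$,

$$-\log P[\bar S\le\alpha]\le\tfrac14c_0\psi(\alpha)+C\alpha^{-2}\log^3(1/\kappa)<c_0\psi(\alpha)\le\varphi(\alpha).$$

This completes the proof of Theorem 1. ∎

**2.** We now ask how much can be gained at a given level $\alpha$. The answer involves the problem of tracking a Brownian motion $Z$.

A *strategy* on $[0,L)$ is an adapted process $a$ which is constant on the intervals $[jh,(j+1)h)$, where $h=L/N$ for some integer $N$. Let $E_t^\pm$ denote expectation when $Z$ is given drift $\pm1$ after time $t$. The *cost* of $a$ at time $t$ is

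$$C_t(a)=\tfrac12E_t^-\exp\Big\{\sup_{s\ge t}a_s-Z_t\Big\}+\tfrac12E_t^+\exp\Big\{Z_t-\inf_{s\ge t}a_s\Big\}.$$

We define

$$c_L=\inf_a\frac1L\int_0^LC_t(a)\,dt,\qquad c_*=\sup_{L>0}c_L .$$

We also fix a prior $\Pi$. Every dyadic interval $I\subset[0,1]$ of length $2^{-j}$, $j\ge0$, gives the fraction $V_I=\frac12(1+2^{-j-1}\zeta_I)$ of its mass to its left half. The $\zeta_I$ are independent, with density proportional to $\exp\{-1/(1-z^2)\}$ on $(-1,1)$. The resulting $F$ has a density between $\frac14$ and $3$ on $[0,1]$.

**Theorem 2.** *There is a function $\varepsilon(\alpha)$, tending to $0$ as $\alpha\to\infty$, with the following properties.*

(i) *For each $\alpha>0$ there is a sequence of estimators $T$ such that, for all continuous $F$,*

$$\limsup_{n\to\infty}P_F[M_n(T)>\alpha]\le(2c_*+\varepsilon(\alpha))\,e^{-2\alpha^2}.$$

(ii) *For each $\alpha>0$, each sequence of estimators $T$ and $\Pi$-almost all $F$,*

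$$\limsup_{n\to\infty}P_F[M_n(T)>\alpha]\ge(2c_*-\varepsilon(\alpha))\,e^{-2\alpha^2}.$$

*Moreover $P[S>\alpha]\sim4e^{-2\alpha^2}$, and*

$$1.298<\min_{x\ge0}\frac{e^x+e^{-x}}{2x+e^{-x}}\le c_*\le\min_{x>0}\frac{e^x-e^{-3x}}{2x}<1.330 .\tag{10}$$

*Proof.* By the Cameron-Martin formula,

$$2C_t(a)=e^{-(L-t)/2}\,E\Big[\exp\Big\{\max_{s\ge t}a_s-Z_L\Big\}+\exp\Big\{Z_L-\min_{s\ge t}a_s\Big\}\Big].\tag{11}$$

Thus $C_t=e^{(t-jh)/2}C_{jh}$ on $[jh,(j+1)h)$, and $C_t$ is convex in $a$. By Jensen's inequality, conditioning $a$ on the grid values of $Z$ does not increase its cost. Hence $c_L$ is unchanged if $a$ may be adapted to any larger filtration for which $(Z_{jh})$ has independent increments. By truncation and dominated convergence, $c_L$ is also unchanged if each $a_{jh}$ must be a bounded continuous function of $Z_h,\dots,Z_{jh}$.

*First step: the bounds* (10). Let $Y$ be the process $-Z$ reflected at $\pm x$ and started independently in its stationary uniform law. The process $a=Z+Y$ rises only when $a=Z-x$, so

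$$\sup_{s\ge t}a_s-Z_t=\max\Big\{Y_t,\ \sup_{s\ge t}(Z_s-Z_t)-x\Big\}.$$

Under $E_t^-$ the last supremum is exponential with parameter $2$. By symmetry the cost is

$$\frac1{2x}\int_{-x}^xe^y\big(1+e^{-2(y+x)}\big)\,dy=\frac{e^x-e^{-3x}}{2x}.$$

Sampling $a$ on a grid multiplies this by at most $e^{h/2}$. The upper bound follows.

Let $\underline c$ be the first minimum in (10). It is less than $2$ and is attained at some $x_0>0$. Put

$$v(z)=\underline c\,(e^{-|z|}+|z|-z)-e^{-z}\quad(z\ge-x_0),\qquad v(z)=e^z\quad(z<-x_0).$$

By the choice of $\underline c$ and $x_0$, the function $v$ is $C^1$ and piecewise $C^2$. It is integrable, has bounded derivative, and satisfies

$$v(z)\le e^z,\qquad \min\{v(z),v''(z)\}\ge\underline c\,e^{-|z|}-e^{-z}.\tag{12}$$

Fix a strategy and a level $y\in\mathbb R$. Let $z_t=Z_t-y$ if $a_t>y$, and $z_t=y-Z_t$ otherwise. Call $\tau$ a switch if the indicator of $[a_t>y]$ changes at $\tau$. Let $r_t$ be the time since the last switch, or since $0$ if there has been none.

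In the definition of $C_t$ use $e^m=\int_{y<m}e^y\,dy$ and $e^{-m}=\int_{y\ge m}e^{-y}dy$. Level $y$ then contributes to $2C_t$ the amount

$$Ee^{-z_t}+E\big[e^{z_{\tau-}-(\tau-t)/2};\ \tau<L\big],$$

where $\tau$ is the first switch after $t$. Integrating over $t$ gives

$$2\int_0^LC_t\,dt=\int_{\mathbb R}E\Big[\int_0^Le^{-z_t}dt+\sum_{\text{switches }\tau}2\big(1-e^{-r_{\tau-}/2}\big)e^{z_{\tau-}}\Big]dy.\tag{13}$$

Consider the process $2(1-e^{-r_t/2})\,v(z_t)$. Between switches its drift is $e^{-r_t/2}v(z_t)+(1-e^{-r_t/2})v''(z_t)$, which is at least $\underline c\,e^{-|z_t|}-e^{-z_t}$ by (12). At a switch it is reset to $0$ from a value not exceeding the corresponding summand in (13). By Itô's formula, the expectation in (13) is at least

$$\underline c\int_0^LEe^{-|Z_t-y|}\,dt-2E|v(z_{L-})| .$$

Integration over $y$ gives $2Lc_L\ge2L\underline c-4\int|v|$. Hence $c_*\ge\underline c$. The two minima in (10) are $1.2989\ldots$ and $1.3291\ldots$, both attained near $x=0.9$.

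*Second step: proof of* (i). We first construct a stationary strategy on the whole line. Replacing a maximum of exponentials by their sum shows that $C_t$ is subadditive when the future is cut into pieces. A piece starting at $t'\ge t$ contributes $e^{-(t'-t)/2}$ times its cost at $t'$.

Let $\epsilon$ be small and $L$ large. Choose a strategy on $[0,L)$, given by bounded continuous functions, with mean cost at most $c_*+\epsilon<2$. Refining the grid, we may assume $h\le\epsilon$. Some grid point $t_0\le\sqrt L$ has $C_{t_0}\le2\sqrt L$. Before $t_0$ replace $a_{jh}$ by $Z_{jh}$; this piece costs at most $2$ at grid points.

Repeat the resulting rule on consecutive blocks of length $L$, measuring $Z$ and $a$ from the value of $Z$ at the start of the block. Each block costs at most $2+2\sqrt L$ at its start. By subadditivity, the mean cost over the grid points of one period is at most $c_*+\epsilon+O(L^{-1/2})$.

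Now average the $N$ grid translates of this rule. By convexity we obtain, for large $L$, a strategy

$$a_{jh}=Z_{jh}+f\big((Z_{(j-l)h}-Z_{(j-l-1)h})_{0\le l<N}\big)\qquad\text{with}\qquad C_0(a)<c_*+2\epsilon,$$

where $f$ is continuous. Truncating $f$ at a high level preserves the inequality, by dominated convergence. So let $|f|\le K$.

Put $\rho=1+h/4\alpha^2$ and $n_j=\lceil\rho^j\rceil$, and let $x_j=F_{n_j}^{-1}(\frac12)$. For $n_j\le k<n_{j+1}$, $j\ge N$, define

$$T_k=F_{n_j}+\frac1{4\alpha\sqrt{n_j}}\,f\Big(\big(4\alpha\sqrt{n_j}\,(F_{n_{j-l}}-F_{n_{j-l-1}})(x_j)\big)_{0\le l<N}\Big),$$

and put $T_k=F_k$ for smaller $k$. Write $B_i=B(\rho^{-i},\cdot)$. By (A), $M_{n_j}(T)$ converges in law to

$$M^*=\sup_{i\ge0}\Big\|B_i+\frac{\rho^{-i/2}f_i}{4\alpha}\Big\|,\qquad f_i=f\Big(\big(4\alpha\rho^{i/2}(B_{i-l}-B_{i-l-1})(\tfrac12)\big)_{0\le l<N}\Big).$$

Since $M_n\le(n_{j+1}/n_j)^{1/2}M_{n_j}$ for $n_j\le n<n_{j+1}$,

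$$\limsup_nP_F[M_n(T)>\alpha]\le P[M^*\ge\alpha-h/8\alpha].$$

Fix an integer $m$ and let $\alpha\to\infty$. By (D), the indices $i\ge m$ contribute at most $(4+o(1))\,e^{K+h/2-mh/2}e^{-2\alpha^2}$ to the last probability.

For $i<m$, condition on the increments of $B$ after time $\rho^{-m}$, which are independent of $B_m$. Fix a small $d>0$. By (1), the points with $|s-\frac12|\ge d$ contribute $o(e^{-2\alpha^2})$, because the variables $\alpha\|B_i-B_m\|$ have Gaussian tails uniformly in $\alpha$. Put

$$R=\max_{0\le i<m}\ \max_{|s-1/2|\le d}\big\{4\alpha(B_i-B_m)(s)+\rho^{-i/2}f_i\big\}.$$

Upward deviations at the remaining points contribute at most

$$E\exp\Big\{-2\rho^m\Big(\alpha-\frac{h/2+R}{4\alpha}\Big)_+^2\Big\}\le e^{-2\alpha^2}\,E\exp\{-mh/2+\rho^m(h/2+R)\}.$$

The processes $4\alpha(B_i-B_{i-1})$ converge in law to independent copies of $2\sqrt h\,\beta$. As $\alpha\to\infty$ and then $d\to0$, the last expectation therefore tends to

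$$e^{h/2}E\exp\Big\{\max_{0\le i<m}a_{ih}-Z_{mh}-mh/2\Big\}\le e^{h/2}E_0^-\exp\Big\{\sup_{s\ge0}a_s-Z_0\Big\}.$$

Downward deviations are treated in the same way. Letting $m\to\infty$ we get

$$\limsup_{\alpha\to\infty}e^{2\alpha^2}P[M^*\ge\alpha-h/8\alpha]\le2e^{\epsilon/2}(c_*+2\epsilon).$$

Since $\epsilon$ is arbitrary, (i) follows.

*Third step: a lower bound for the Gaussian problem.* Fix $L$ and $N$. Put $h=L/N$, $u_j=1-jh/4\alpha^2$, and now write $B_j=B(u_j,\cdot)$, $0\le j\le N$. Let $\mathscr H_j$ be increasing $\sigma$-fields such that $(B_i)_{i\ge j}$ is independent of $\mathscr H_j$ and $B_j-B_0$ is $\mathscr H_j$-measurable. Let $Y_j$ be arbitrary $\mathscr H_j$-measurable right-continuous functions on $[0,1]$, and put

$$p_j=P\Big[\max_{j\le i<N}\|B_i+Y_i\|>\alpha\sqrt{u_j}\Big].$$

We show that, as $\alpha\to\infty$, uniformly in the $\mathscr H_j$ and $Y_j$,

$$\frac1N\sum_{j<N}p_j\ge\big(2e^{-h/2}c_L-o(1)\big)e^{-2\alpha^2}.\tag{14}$$

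For $0<s<1$ let $\mu_s=2\alpha/\sqrt{s(1-s)}$. Then $Z_j^s=\mu_s(B_j-B_0)(s)$ is a Brownian motion observed with mesh $h$, and $a_j^s=Z_j^s+\mu_sY_j(s)$ is a strategy for it. Moreover

$$B_i(s)+Y_i(s)=B_N(s)+(a_i^s-Z_N^s)/\mu_s .$$

Put $R_j^\pm(s)=\max_{j\le i<N}\pm(a_i^s-Z_N^s)$. Let $m^\pm$ be the maximum of the bridge $\pm B_N/\sqrt{u_N}$, attained at $s^\pm$. These variables are independent of $\mathscr H_N$. For fixed $K$, the event in $p_j$ contains the two events

$$\sqrt{u_N}\,m^\pm+\big(R_j^\pm(s^\pm)\wedge K\big)/\mu_{s^\pm}>\alpha\sqrt{u_j}.$$

On their intersection the bridge has range at least $2\alpha-o(1)$, which has probability $o(e^{-2\alpha^2})$.

The pair $(s^\pm,m^\pm)$ has the classical density

$$\sqrt{2/\pi}\;x^2\,(s(1-s))^{-3/2}\exp\Big\{-\frac{x^2}{2s(1-s)}\Big\}.$$

Let $\nu_\alpha$ be the law of $s^+$ given $m^+>\alpha$. By (1) it gives mass $1-o(1)$ to $|s-\frac12|\le\alpha^{-1/2}$. The density shows that, uniformly for such $s$ and for $y$ bounded below,

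$$P[s^\pm\in ds,\ m^\pm>\alpha+y/4\alpha]=(e^{-y}+o(1))\,e^{-2\alpha^2}\nu_\alpha(ds).$$

For such $s$ we also have $\mu_s\sim4\alpha$, and $\alpha\sqrt{u_j/u_N}=\alpha+(L-jh+o(1))/8\alpha$. Hence

$$e^{2\alpha^2}p_j\ge\int e^{-(L-jh)/2}\,E\big[e^{R_j^+(s)\wedge K}+e^{R_j^-(s)\wedge K}\big]\,\nu_\alpha(ds)-o(1).\tag{15}$$

Let $\hat a^s$ be $a^s$ truncated at $\pm K/2$. By (11), $2C_{jh}(\hat a^s)$ exceeds the integrand in (15) by at most

$$2Ee^{|Z_L|-K/2}+2E\big[e^{|Z_L|+K/2};\ |Z_L|>K/2\big],$$

which tends to $0$ as $K\to\infty$. The mean of $C_{jh}(\hat a^s)$ over $j$ is at least $e^{-h/2}c_L$. This proves (14).

If all $Y_j=0$, then $p_0\le P[S>\alpha]$, and for $j=0$ the integrand in (15) tends to $4$ as $K\to\infty$, $h\to0$, $L\to\infty$. With (D) this gives $P[S>\alpha]\sim4e^{-2\alpha^2}$.

*Fourth step: proof of* (ii). Let $P$ now be the joint law of $F\sim\Pi$ and the observations. We write $\tilde O(i^b)$ for a quantity which is almost surely $O(i^{b+\epsilon})$ for every $\epsilon>0$. We need an approximation of the error by a Gaussian process that is independent of the observations made so far.

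**Lemma 2.** *Let $k_i=i^5$. On an extension of the probability space there are increasing $\sigma$-fields $\mathscr G_i$ and Brownian bridges $\beta_i$ with the following properties. The variables $X_1,\dots,X_{k_i}$ and $\beta_m$, $m<i$, are $\mathscr G_i$-measurable, and $(\beta_m)_{m\ge i}$ is independent of $\mathscr G_i$. The processes $G_i=\sum_{m\ge i}(k_m^{-1}-k_{m+1}^{-1})^{1/2}\beta_m$ satisfy*

$$\max_{k_i\le k\le k_{i+1}}\|F_k-F-G_i\circ F\|=\tilde O(i^{-3}).\tag{16}$$

*For every sequence of estimators there are $\mathscr G_i$-measurable right-continuous functions $Y_i$ on $[0,1]$ with*

$$\|T_{k_i}-F\|\ge\|G_i+Y_i\|-\tilde O(i^{-3}).\tag{17}$$

*Proof.* Let $\hat F_k=E[F\mid X_1,\dots,X_k]$. We first show that

$$\|\hat F_k-F_k\|=\tilde O(k^{-3/5}).\tag{18}$$

Let $n_I$ be the number of the first $k$ observations in the dyadic interval $I$, whose left and right halves are $I'$ and $I''$. Let $\Lambda_I$ be the conditional distribution function of $F$ on $I'$ minus that on $I''$. It is bounded by $1$ and depends only on the variables $V$ of proper subintervals of $I$. Distributing the empirical mass level by level gives

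$$k(F_k-F)=\sum_{|I|>2^{-J}}(n_{I'}-V_In_I)\Lambda_I+\Delta_J .$$

On an interval $I$ of length $2^{-J}$, the remainder $\Delta_J$ is $n_I$ times the error of the conditional empirical distribution function. If $2^J\le k$, the inequality of [7], applied given $F$ and the counts, bounds the $L^p$-norm of $\|\Delta_J\|$ by $C_p2^{J/p}(k2^{-J})^{1/2}$.

The likelihood factorizes, so the $V_I$ remain independent given the observations. If $\pi_I$ is the prior density of $V_I$, its posterior density is proportional to $v^{n_{I'}}(1-v)^{n_{I''}}\pi_I(v)$. The derivative of $v(1-v)$ times this function has integral zero. Hence

$$\big|E[n_{I'}-V_In_I\mid X_1,\dots,X_k]\big|\le1+E\big[\,|\pi_I'/\pi_I|(V_I)\mid X_1,\dots,X_k\big].$$

The right side has $L^p$-norm at most $C_p/|I|$. Taking posterior expectations in the expansion, we find that $k\|F_k-\hat F_k\|$ has $L^p$-norm at most $C_p\big(4^J+2^{J/p}(k2^{-J})^{1/2}\big)$. Choose $2^J$ of order $k^{1/5}$ and $p$ large. The Borel-Cantelli lemma gives (18).

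The function $\hat F_{k-1}$ is the conditional distribution function of $X_k$ given its predecessors, and it is continuous and strictly increasing on $[0,1]$. So the variables $U_k=\hat F_{k-1}(X_k)$ are independent and uniform, and they generate the same filtration as the $X_k$. Put $l_i=k_{i+1}-k_i$ and

$$A_i(s)=\sum_{k_i<k\le k_{i+1}}(1_{[U_k\le s]}-s).$$

By [13] there is a bridge $\beta_i$ with $P[\|A_i+\sqrt{l_i}\,\beta_i\|>C\log l_i+x]\le Ce^{-cx}$. We construct it from the $U_k$ of this block and an independent auxiliary variable. Let $\mathscr G_i$ be generated by $U_1,\dots,U_{k_i}$ and the auxiliary variables of the earlier blocks. The measurability and independence assertions follow.

The inequality of [7], applied given $F$, shows that $\|F_{k_i}-F\|=\tilde O(i^{-5/2})$, and that $\|F_k-F_{k_i}\|=\tilde O(i^{-3})$ uniformly for $k_i\le k\le k_{i+1}$. By (18), $\|\hat F_k-F_{k_i}\|\le e_i$ for these $k$, with $e_i=\tilde O(i^{-3})$. Now

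$$k_{i+1}(F_{k_{i+1}}-F_{k_i})(x)=\sum_{k_i<k\le k_{i+1}}\big(1_{[U_k\le\hat F_{k-1}(x)]}-F_{k_i}(x)\big).$$

This lies between $A_i(s_-)-l_ie_i$ and $A_i(s_+)+l_ie_i$, where $s_\pm=F_{k_i}(x)\pm e_i$, truncated to $[0,1]$. We have $l_ie_i=\tilde O(i)$ and $|s_\pm-F(x)|=\tilde O(i^{-5/2})$. By the Gaussian tail bound for the modulus of continuity, $\beta_i$ varies by $\tilde O(i^{-5/4})$ over such distances. Therefore, uniformly in $x$,

$$F_{k_i}-F_{k_{i+1}}=\frac{\sqrt{l_i}}{k_{i+1}}\,\beta_i\circ F+\tilde O(i^{-4})=(k_i^{-1}-k_{i+1}^{-1})^{1/2}\beta_i\circ F+\tilde O(i^{-4}).$$

Summation gives (16).

Finally let $Y_i=(T_{k_i}-F_{k_i})\circ\hat F_{k_i}^{-1}$. The map $F\circ\hat F_{k_i}^{-1}$ differs from the identity by $\tilde O(i^{-5/2})$, and $\sqrt{k_i}\,G_i$ is a bridge. So composing $G_i$ with this map changes it by $\tilde O(i^{-15/4})$, and (17) follows from (16). ∎

We return to (ii). Apply the third step at level $\alpha+\alpha^{-2}$, which changes $e^{-2\alpha^2}$ by a factor $1+o(1)$. For large $n$ let $i(j)$ be the least $i$ with $k_i\ge n/u_j$, and take $\mathscr H_j=\mathscr G_{i(j)}$. Multiply the increments of $(\sqrt n\,G_{i(j)})_{j\le N}$ and its last term by suitable deterministic factors tending to $1$. This gives exactly the law of $(B_j)$, and the change tends to $0$ in probability.

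The hypotheses of (14), with the functions $\sqrt n\,Y_{i(j)}$, remain valid after conditioning on an event $A\in\mathscr G_m$ of positive probability, once $i(0)\ge m$. With (17) we obtain

$$\liminf_{n\to\infty}\frac1N\sum_{j<N}P\big[M_{k_{i(j)}}(T)>\alpha\mid A\big]\ge\big(2e^{-h/2}c_L-o(1)\big)e^{-2\alpha^2}.$$

Here $o(1)$ refers to $\alpha\to\infty$ and depends neither on $T$ nor on $A$.

By approximation the same bound holds for all $A\in\bigvee_m\mathscr G_m$ of positive probability, and so for events determined by $F$. If $\limsup_nP_F[M_n(T)>\alpha]$ were less than the right side on a set of positive $\Pi$-measure, Fatou's lemma on this set would give a contradiction. Since $L$ and $N$ are arbitrary, (ii) follows. ∎

**3.** We turn to bounds which are to hold from some random time on. Let $\lambda_k\uparrow\infty$. Chung [6] proved that, for continuous $F$, the probability that $\sqrt k\,\|F_k-F\|>\lambda_k$ infinitely often is $0$ or $1$ according as

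$$\sum_k\frac{\lambda_k^2}k\,e^{-2\lambda_k^2}\tag{19}$$

converges or diverges. Unlike the law of $M_n$, this test cannot be improved.

**Theorem 3.** *Let $\lambda_k\uparrow\infty$ and let* (19) *diverge. Then for every sequence of estimators and $\Pi$-almost all $F$,*

$$P_F\big[\sqrt k\,\|T_k-F\|>\lambda_k\text{ infinitely often}\big]=1 .$$

*Consequently, for $\lambda_k\uparrow\infty$, estimators whose error is almost surely eventually at most $\lambda_k/\sqrt k$ for every continuous $F$ exist if and only if* (19) *converges.*

*Proof.* The sequence $\lambda_k+1/\lambda_k$ is eventually nondecreasing and also makes (19) diverge. So almost surely $\sqrt k\,\|F_k-F\|>\lambda_k+1/\lambda_k$ infinitely often. For large such $k$ we have $\lambda_k\le\log k$, by the inequality of [7]. By (16),

$$\sqrt k\,\|F_k-F\|=\sqrt{k_i}\,\|G_i\|+\tilde O(i^{-1/2})\qquad(k_i\le k\le k_{i+1}).$$

Hence, almost surely,

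$$\|G_i\|>r_i:=(\lambda_{k_i}+i^{-1/4})/\sqrt{k_i}\qquad\text{infinitely often.}\tag{20}$$

For $m\le i\le m'$ let $D_i$ be the event that $i$ is the last index in $[m,m']$ with $\|G_i\|>r_i$. This event is determined by $(\beta_l)_{l\ge i}$ and is unchanged when all these bridges change sign. The change of sign preserves their conditional law given $\mathscr G_i$. On $D_i$ at least one of $\|G_i+Y_i\|$ and $\|-G_i+Y_i\|$ exceeds $r_i$. Therefore

$$P\big[D_i,\ \|G_i+Y_i\|>r_i\mid\mathscr G_m\big]\ge\tfrac12P(D_i).$$

Sum over $i$ and let $m'\to\infty$. By (20),

$$P\big[\|G_i+Y_i\|>r_i\text{ for some }i\ge m\mid\mathscr G_m\big]\ge\tfrac12 .$$

It follows that the event $[\|G_i+Y_i\|>r_i\text{ infinitely often}]$ has conditional probability at least $\frac12$ given each $\mathscr G_l$. By Lévy's zero-one law it has probability $1$.

The margin $i^{-1/4}/\sqrt{k_i}=i^{-11/4}$ eventually exceeds the error in (17). So $\sqrt{k_i}\,\|T_{k_i}-F\|>\lambda_{k_i}$ infinitely often, almost surely under the joint law. Fubini's theorem completes the proof. ∎
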